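# EXACT CONTROLLABILITY OF THE INTERFACE FOR PLANAR TWO-PHASE STOKES PROBLEMS WITH DIFFERENT VISCOSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two immiscible incompressible fluids without surface tension, filling a bounded planar domain and driven by a distributed square integrable force, are considered. Suppose that the viscosities differ, by however little. Then any two smooth configurations of equal area, compactly contained in the domain, are joined exactly by a weak solution, from rest to rest and in any given time. They need not have the same number of drops or holes. For equal viscosities no such change of topology is possible. Consequences for optimal control with terminal observation are derived. Uniqueness of the controlled solution is not asserted.

*Key words and phrases.* multi-phase fluids, exact controllability, change of topology, viscosity contrast, optimal control.

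## 1. Introduction

This paper asks which shapes a body force can give to one viscous fluid immersed in another. We look for $\mathbf u\in L^2(Q)$ such that

$$\chi|_{t=T}=\chi_{E_1},\qquad \mathbf y|_{t=T}=\mathbf 0, \tag{1.1}$$

subject to

$$\begin{cases}\mathbf y_t-\operatorname{div}\mathbb T=\mathbf u,\qquad \mathbb T=\eta(\nabla\mathbf y+\iota\nabla\mathbf y^{\top})-pI,\\ \operatorname{div}\mathbf y=0,\quad \mathbf y|_{\partial\Omega}=\mathbf 0,\quad \mathbf y|_{t=0}=\mathbf 0,\\ \chi_t+\mathbf y\cdot\nabla\chi=0,\qquad \eta=\eta_1+(\eta_2-\eta_1)\chi,\\ \chi|_{t=0}=\chi_{E_0}.\end{cases}\tag{1.2}$$

The set $\Omega\subset\mathbb R^2$ is open, bounded, connected and smooth, and $Q=(0,T)\times\Omega$. The unknowns are the velocity $\mathbf y$, the pressure $p$ and the characteristic function $\chi$ of the second fluid. The viscosities $\eta_1,\eta_2$ are positive constants. The value $\iota=1$ gives the Newtonian stress, and $\iota=0$ gives the system of Kunisch and Lu [12]. We treat both.

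Kunisch and Lu minimize a tracking functional over $\mathbf u\in L^2(Q)$, with the aim of placing the interface on the boundary of a given set. Whether this aim can be met is a separate question. Area must be conserved, and there appears to be a second obstruction. For $\eta_1=\eta_2$ the flow consists of homeomorphisms, so that no control in $L^2(Q)$ can divide a drop or unite two drops.

We show that any difference between the viscosities removes the second obstruction. If $\eta_1\ne\eta_2$, then (1.1), (1.2) is solvable for all $T>0$ and all smooth $E_0,E_1\Subset\Omega$ of equal area. The interface is smooth except at finitely many instants, at which it reconnects. Thus exact controllability between all such sets holds if and only if $\eta_1\neq\eta_2$.

The mechanism is the following. In a homogeneous fluid, a unit strain rate in a disc of radius $e^{-N}$ requires a force of $L^2$ norm about $N^{-1/2}$. Shrinking a neck from size $e^{-N}$ to $e^{-2N}$ takes about $N$ units of strain, so the costs cannot be summed. However, a double wedge of the more viscous fluid, of opening about $N^{-1}\log N$, concentrates strain at its centre. Up to logarithms, it costs $N^{-1/2}$ to build, it lowers the cost of a unit strain to $N^{-3/2}$, and it can be reused. The wedge provides only a reversible stretching. Two cheap shears, applied at opposite ends of this stroke, turn it into the required deformation of the neck.

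Section 2 fixes the terminology. Section 3 states the controllability theorems and reduces them to the cutting of a single film, which is carried out in Section 4. Section 5 contains the application to optimal control.

The positive result also holds for the Navier-Stokes equations with two densities. Throughout, the control may act on all of $\Omega$ and there is no surface tension. As in [12], a control is admissible together with any corresponding weak solution. We construct one solution which reaches the target, and we do not prove that it is the only one.

We end the introduction with earlier work. Weak solutions for multi-fluid flows are due to Nouri, Poupaud and Demay [15]; see also [13]. The closest controllability results are those of Glass and Horsin [8, 9]. In a single fluid, they move a Jordan curve approximately onto a homotopic one enclosing the same area. They use boundary controls, which are much more restrictive than ours. For two fluids with surface tension, Court [2] studies stabilization near a circle, and Diehl, Haubner, Ulbrich and Ulbrich [3] prove differentiability of the control-to-state map for graph interfaces. The topology is fixed in all these works. Without forcing and for small viscosity contrast, regularity of the interface persists [7, 16]. Self-contact is known for a single viscous fluid with a free surface [1]. We know of no earlier solution of (1.2), with a force in $L^2(Q)$, which passes between smooth interfaces of different topology.

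Several ingredients have classical origins. Singular gradients at intersecting interfaces go back to Kellogg [11]. The reduction to an equation in the logarithm of the radius is similar in spirit to Elgindi's [5]. Lemma 4.3 is the parabolic case of Eshelby's uniform inclusion property [6].

## 2. Preliminaries and Notations

We write $\|\cdot\|$ for the spatial $L^2$ norm, $L^s(X)$ for $L^s(0,T;X)$, and $\mathbf V$ for the divergence free fields in $H^1_0(\Omega)^2$. Further $(\nabla\mathbf y)_{ij}=\partial_jy_i$, $\nu^\perp=(\nu_2,-\nu_1)$ and $\nabla^\perp=(\partial_2,-\partial_1)$.

A *configuration* is a nonempty open set $E\Subset\Omega$ with $C^\infty$ boundary. A *weak solution* of (1.2) consists of $\mathbf y\in L^2(\mathbf V)\cap H^1(\mathbf V^*)$ and a characteristic function $\chi\in C([0,T];L^1)$ with the given initial values. The momentum equation holds in $L^2(\mathbf V^*)$, and the transport equation holds in distributions.

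The following known facts will be used.

- **Transport** [4, 13]. For $\mathbf y\in L^2(\mathbf V)$, the transport equation with datum $\chi_{E_0}$ has a unique bounded solution, which is a characteristic function. If $\mathbf y^n$ is bounded in $L^2(\mathbf V)$ and converges in $L^2(Q)$, the solutions converge in $C([0,T];L^1)$ to the solution for the limit field.
- **Stokes regularity** [17]. For constant viscosity, zero initial velocity and $\mathbf u\in L^2(Q)$, one has $\mathbf y\in L^2(H^2\cap\mathbf V)$.
- **Flows** (cf. [18]). A field in $L^2(H^2\cap\mathbf V)$ is log-Lipschitz, with a constant integrable in time. It generates area preserving homeomorphisms of $\overline\Omega$.
- **Moser's theorem** [14]. Let $\lambda_t,\tilde\lambda_t$ be smooth families of positive densities on $\Omega$, equal outside a compact set and with equal integrals. There is a smooth family of compactly supported diffeomorphisms $g_t$ with $\lambda_t(g_t)\det\nabla g_t=\tilde\lambda_t$, and $g_t=\mathrm{id}$ whenever $\lambda_t=\tilde\lambda_t$.
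- **Disc theorem** [10, Chapter 8]. Two orientation preserving embeddings of a closed disc in a connected open planar set differ by a compactly supported isotopy of that set.

Suppose now that $\eta_1\ne\eta_2$, and let $A(t)$ be the region of the more viscous fluid. Assume that the interface is smooth and depends smoothly on $t$. A *pair* $(\psi,p)$ consists of two functions which are smooth in $(t,x)$ up to the interface from either side. Its velocity and its *force* are

$$\mathbf y=\nabla^\perp\psi,\qquad \mathbf f=-\eta\Delta\mathbf y+\nabla p,$$

computed separately in each phase. The bracket $[\,\cdot\,]$ denotes the trace from $A$ minus the trace from outside.

The pair *carries* $A(t)$ if the normal velocity of the interface equals $\mathbf y\cdot\mathbf n$, taken from the side of $A$. For a graph $x_2=g(t,x_1)$ this means

$$g_t+\frac{d}{dx_1}\psi(t,x_1,g)=0. \tag{2.1}$$

A *motion* is a compactly supported pair which carries $A(t)$ and satisfies

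$$[\psi]=0,\qquad[\nabla\psi]=0,\qquad[\mathbb T\mathbf n]=0. \tag{2.2}$$

In a motion $\mathbf y$ is Lipschitz in $(t,x)$, and $-\operatorname{div}\mathbb T=\mathbf f$ in distributions. A smooth change of time $t=t(s)$, with $\psi,p,\mathbf f$ multiplied by $t'(s)$, gives another motion. Hence motions can be reversed, and they can be made to vanish near their first and last instants.

**Definition 2.1.** A *passage* is a triple $(\chi,\mathbf y,p)$ on a compact time interval which is locally a motion, except at finitely many interior instants. We require that $\mathbf y,p$ vanish near the ends of the interval and outside a compact subset of $\Omega$, and that

$$\chi\in C(L^1),\quad \mathbf y,\mathbf y_t\in L^\infty,\quad \nabla\mathbf y,\,p\in L^\infty(L^s)\ \text{ for all }s<\infty,\quad \mathbf f\in L^\infty(L^2).$$

A passage is a weak solution with control $\mathbf u=\mathbf y_t+\mathbf f$. Passages can be reversed, concatenated and rescaled to any duration. The notion is unchanged if $\eta,p,\mathbf f$ are multiplied by one positive constant. In constructing passages we therefore take the viscosities to be $M>1$ in $A$ and $1$ outside.

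Finally, let $d$ vanish on a curve, with $\nu=\nabla d\neq0$ there. On this curve the pair $(\frac12jd^2,\varpi)$ has zero velocity and $\nabla\mathbf y=j\,\nu^\perp\otimes\nu$. For both values of $\iota$ it follows that

$$\mathbb T\nu=\eta j|\nu|^2\nu^\perp-\varpi\nu. \tag{2.3}$$

Every traction is obtained from a unique choice of $j$ and $\varpi$.

## 3. Exact Controllability of the Interface

**Theorem 3.1** (Different viscosities)**.** *Let $\eta_1\ne\eta_2$, $\iota\in\{0,1\}$ and $T>0$. Let $E_0,E_1$ be configurations of equal area. Then there are a control $\mathbf u\in L^\infty(L^2)$ and a weak solution of (1.2) which satisfies (1.1).*

*Moreover $\mathbf y,\mathbf y_t\in L^\infty(Q)$ and $\nabla\mathbf y\in L^\infty(L^s)$ for all $s<\infty$. Except at finitely many instants, the interface is smooth and the solution is smooth up to it from both sides.*

*The same holds if $\mathbf y_t$ in (1.2) is replaced by $\rho(\mathbf y_t+\mathbf y\cdot\nabla\mathbf y)$, where $\rho=\rho_1+(\rho_2-\rho_1)\chi$ and $\rho_1,\rho_2>0$.*

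**Theorem 3.2** (Equal viscosities)**.** *Let $\eta_1=\eta_2$, and let $E_0,E_1$ be configurations. If a weak solution of (1.2) with $\mathbf u\in L^2(Q)$ satisfies $\chi(T)=\chi_{E_1}$, then a homeomorphism of $\overline\Omega$ maps $E_0$ onto $E_1$.*

Theorem 3.2 is a standard consequence of the facts in Section 2. Theorem 3.1 rests on a local statement about two model films, which we now define.

Put $\ell_*(k)=-\log^2k$. Fix functions $Z^{\rm I},Z^{\rm II}$ on $[0,\infty)$, both equal to $\xi^2/2$ for $\xi\ge3$, as follows.

- $Z^{\rm I}(\xi)=\xi$ on $[0,2]$, and $Z^{\rm I}$ is smooth with positive derivative.
- $Z^{\rm II}(\xi)=(\xi-1)_+^{3/2}$ on $[0,2]$, and $Z^{\rm II}$ is smooth with positive derivative on $(1,\infty)$.

Fix also a smooth nondecreasing function $r$ with $r=1$ on $[0,2]$ and $r(\xi)=\xi$ for $\xi\geq 3$. For either choice of $Z$ and small $w>0$, set

$$G_w(x)=w^2Z(x/w)\exp\ell_*\big(-\log(w\,r(x/w))\big),\qquad A_w=\{|x_2|<G_w'(|x_1|)\}. \tag{3.1}$$

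We consider these sets in discs $D_R=\{|x|<R\}$ with $R\le e^{-20}$. Since $\ell_*'(k)\to0$, for small $w$ the derivative $G_w'(x)$ is positive exactly where $Z'(x/w)$ is.

The film $A^{\rm I}_w$ is a band crossing the disc. The film $A_w^{\rm II}$ consists of two fingers with parabolic tips at $(\pm w,0)$. Both have smooth boundary. For $|x_1|\ge3w$ both agree with the double cusp

$$A_*=\{|x_2|<G_*'(|x_1|)\},\qquad G_*(x)=\tfrac12x^2e^{\ell_*(-\log x)}.$$

**Theorem 3.3** (Cutting a film)**.** *Let $M>1$ and $0<R\le e^{-20}$. For every sufficiently large integer $N_0$ and $w=e^{-N_0}$, there is a passage from $A_w^{\rm I}$ to $A_w^{\rm II}$ supported in $D_R$.*

Theorem 3.3 is proved in Section 4. The rest of this section proves the first two theorems.

### 3.1. Deformations without Change of Topology

The geometric part of the next lemma is classical; compare the model flows in [8, 9].

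**Lemma 3.4.** *Let $f_t$, $0\le t\le1$, be a smooth compactly supported isotopy of $\Omega$ with $f_0=\mathrm{id}$. Suppose that each boundary curve of a configuration $E$ encloses the same area in $\mathbb R^2$ as its image under $f_1$. Then a motion leads from $E$ to $f_1(E)$.*

*Proof.* Apply Moser's theorem to $\lambda_t=\det\nabla f_t$ and $\tilde\lambda_t=1-t+t\lambda_1$. The isotopy $f_t\circ g_t$ has the same endpoints as $f_t$, and its Jacobian is $\tilde\lambda_t$. The area enclosed by each moving curve is therefore affine in $t$, hence constant.

Thus the normal velocity has mean zero on each curve. Integrating it along the curves and extending with a cutoff, we obtain a smooth compactly supported stream function which carries them. With zero pressure, only the last condition in (2.2) can fail. We restore it by (2.3), adding $(\frac12jd^2,\varpi)$ on one side of the interface. Here $d$ is the distance to the interface, and $j,\varpi$ are supported near it. □

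### 3.2. Proof of Theorem 3.1

Let $E$ be a configuration. Let $\mathcal C\subset\Omega$ be a smooth embedded arc which meets $\partial E$ exactly at its endpoints, transversally. *Surgery* along $\mathcal C$ means transferring a thin band around $\mathcal C$ to the other phase and rounding the corners. We claim that a passage leads from $E$ to a configuration isotopic to the result of this surgery.

A thin neighbourhood of $\mathcal C$ is a topological disc which $\partial E$ divides into three pieces. There are two cases.

- If $\mathcal C$ lies in the more viscous fluid, this disc with its phases is diffeomorphic to $(D_R,A_w^{\rm I})$, and $\mathcal C$ crosses the band.
- Otherwise it is diffeomorphic to $(D_R,A_w^{\rm II})$, and $\mathcal C$ joins the tips.

Choose a Euclidean disc $D_R$ inside the neighbourhood, and then choose $w$ as in Theorem 3.3. By the disc theorem, an isotopy supported in a slightly larger neighbourhood makes the more viscous region coincide with the model in $D_R$.

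This isotopy changes each enclosed area by at most the area of that neighbourhood, which is as small as we wish. Small bumps on fixed portions of the curves, away from $\mathcal C$, restore the areas. Lemma 3.4 realizes the resulting deformation. Theorem 3.3, or its time reversal, then exchanges the two models. This exchange is the surgery, and the claim follows.

If $E$ is disconnected, some arc in $\Omega\setminus E$ joins two of its components, because $\Omega$ is connected. Surgery along this arc lowers the number of components. If $E$ is connected and has several boundary curves, take an arc in $E$ joining two of them. Surgery along it keeps $E$ connected and lowers the number of boundary curves.

After finitely many steps, $E_0$ and $E_1$ have thus been led to smooth topological discs. Their areas agree, since passages preserve area. The disc theorem and Lemma 3.4 join them.

Concatenation and rescaling give a passage from $E_0$ to $E_1$ on $[0,T]$. We take $\mathbf u=\mathbf y_t+\mathbf f$, or $\mathbf u=\rho(\mathbf y_t+\mathbf y\cdot\nabla\mathbf y)+\mathbf f$ in the Navier-Stokes case. Both belong to $L^\infty(L^2)$ by Definition 2.1. □

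### 3.3. Proof of Theorem 3.2

For constant viscosity the momentum equation is the usual Stokes equation, whatever $\iota$ is. Hence $\mathbf y\in L^2(H^2\cap\mathbf V)$, and $\mathbf y$ generates area preserving homeomorphisms $X_t$. By uniqueness for the transport equation, $X_T(E_0)=E_1$ up to a null set. Each of these open sets is the interior of its closure, so they coincide. □

## 4. Cutting a Film of the More Viscous Fluid

We drive each of the two model films to $A_*$ in finite time. The main step reduces $w$ from $e^{-N}$ to $e^{-2N}$. Throughout this section $N$ is a large integer,

$$L=\log N,\qquad \delta=e^{-L^2/2},\qquad e^{-2N}\le w\le e^{-N}.$$

Note that $\delta$ is smaller than every power of $1/N$, and that $e^{\ell_*(k)}\le\delta$ for $k\ge N/16$. Constants $C$ may depend on $M$ and on the number of derivatives, but not on $N$ or $w$. We fix a smooth cutoff $0\le\zeta\le1$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

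### 4.1. Removal of Small Jumps

Let $\varrho=(|x|^2+w^2)^{1/2}$. For functions of $x_1$ alone, $|x|$ is replaced by $|x_1|$. Given $\Lambda\in\{L,N\}$, we write

$$g=O_\Lambda(\beta\varrho^n)\quad\text{if}\quad|\partial_t^i\nabla^lg|\le C\Lambda^C\beta\varrho^{n-l}\ \text{ for all }i,l\ge0.$$

For functions of $t$ alone the notation refers to the time derivatives. A pair is *tame* if, in each phase,

$$|\mathbf y|+|\mathbf y_t|\le CN^C\varrho,\qquad|\nabla\mathbf y|+|p|\le CN^C. \tag{4.1}$$

All our films have the form

$$A(c,q)=\{(x_2-c(t,x_1))^2<q(t,x_1)\}.$$

Away from tips they are bounded by the graphs $g=c\pm\sqrt q$. We say that the jumps of a pair have *size* $(\Lambda,\beta)$ if, on their support,

$$g=O_\Lambda(\varrho),\quad[\psi]=O_\Lambda(\beta\varrho^2),\quad[\partial_2\psi]=O_\Lambda(\beta\varrho),\quad[\mathbb T\nu]=O_\Lambda(\beta),$$

where $\nu=(-\partial_1g,1)$.

**Lemma 4.1.** *Suppose that the jumps have size $(\Lambda,\beta)$ with $\beta\le1$, and that they vanish near any tips and for $|x_1|\ge e^{-N/8}$. Then (2.2) can be achieved by adding a tame pair which vanishes in the film and for $|x|\geq e^{-N/9}$, and whose force satisfies*

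$$\|\mathbf f\|\le C\Lambda^C\beta N^{1/2}.$$

*Proof.* Above the upper graph put $d=x_2-g$, and add

$$\zeta\big(d/\varrho(x_1)\big)\,\big(j_0+j_1d+\tfrac12j_2d^2,\ j_3\big),\qquad j_0=[\psi],\quad j_1=[\partial_2\psi].$$

The terms with $j_0,j_1$ make $\psi$ and $\nabla\psi$ continuous, and they change the traction by $O_\Lambda(\beta)$. By (2.3), functions $j_2,j_3=O_\Lambda(\beta)$ of $(t,x_1)$ remove the remaining jump.

The added force is $O_\Lambda(\beta/\varrho)$, and the vertical sections of its support have length at most $\varrho(x_1)$. Hence

$$\|\mathbf f\|^2\le C\Lambda^C\beta^2\int_{-1}^1\frac{dx_1}{\varrho(x_1)}\le C\Lambda^C\beta^2N.$$

The lower graph is treated in the same way. □

The correction is local in $x_1$. We may therefore use different sizes on different ranges of $x_1$ and add the resulting bounds. Nothing changes inside the film, so a pair which carries the film still does so after correction.

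### 4.2. Estimates for the Double Wedge

On the positive axis write $x=x_1=e^{-k}$. In this subsection, and for functions of $k$ later on, a prime means $\partial_k$. For $N/16\le k\le3N/4$ we write

$$g\in\mathcal S^n\quad\text{if}\quad|\partial_t^i\partial_k^lg|\le CL^CN^{-n-l}\ \text{ for all }i,l\ge0.$$

A function $\ell(t,k)$ describes a symmetric film $\{|x_2|<h(t,|x_1|)\}$ by

$$h=\partial_x\big(\tfrac12x^2e^{\ell}\big)=x\theta,\qquad\theta=e^\ell(1-\tfrac12\ell').$$

We define its strain rate $S$ and two positive constants by

$$S=-\frac{\ell_t}{2-\ell'},\qquad\mu=(1+\iota)(M-1),\qquad\kappa=\frac{2\mu}{\pi}.$$

**Lemma 4.2.** *Let $\ell\in\mathcal S^0$ and $e^\ell\in\mathcal S^1$. Assume that $S=0$ for $k\le N/8$, and that $S$ equals a constant $S_0$ for $k\ge N/2$. Then, in $|x|>2e^{-3N/4}$, there is a tame pair carrying the film, with the following properties.*

*(i) It vanishes for $|x_1|\ge e^{-N/8}$ and for $|x|\ge2e^{-N/8}$. For $|x|\le e^{-N/2}$ it equals*

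$$\psi=S_0x_1x_2,\qquad p=-(2+\mu\chi_A)S_0. \tag{4.2}$$

*(ii) Its force satisfies $\|\mathbf f\|\le CL^CN^{-3/2}$.*

*(iii) Its jumps have size $(L,N^{-1})$. They have size $(L,N^{-2})$ if*

$$S'-\kappa\theta S\in\mathcal S^2. \tag{4.3}$$

*Proof.* We take $\psi$ odd and $p$ even in each coordinate, and we check the conditions for $x_1,x_2>0$. The assumptions give $S\in\mathcal S^0$ and $\theta\in\mathcal S^1$. Put $v=xS$. Then $v_x=S-S'$ and $v_{xx}=O_L(N^{-1}/\varrho)$.

*Inside the film*, set

$$p^-=-(2+\mu)v_x,\qquad\psi^-=x_2v+\tfrac16Kx_2(x_2^2-h^2),\qquad K=\frac{p^-_x}{M}-v_{xx}.$$

On the upper boundary $\psi^-=hv=-\partial_t(\frac12x^2e^\ell)$, which gives (2.1). Moreover,

$$\Delta\psi^-=\frac{x_2p_x^-}{M}+\frac16\big(K_{xx}x_2^3-(Kh^2)_{xx}x_2\big),\qquad\nabla^\perp(x_2p_x^-)-\nabla p^-=(0,-x_2p^-_{xx}).$$

Both $K$ and $p^-_x$ are $O_L(N^{-1}/\varrho)$, and $|x_2|\le h=O_L(N^{-1}\varrho)$. Hence the force is bounded by $CL^CN^{-2}/\varrho$.

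*Above the film*, let $\vartheta\in(0,\pi)$ be the polar angle, $\omega=\vartheta-\pi/2$ and $\tau=-\log|x|$. Set

$$P=x_1S(t,\tau)+x_2\,\omega\,S'(t,\tau),\qquad\psi^+=x_2P,\qquad p^+=-2\partial_1P.$$

In $\Delta P$ the terms containing $S'$ cancel:

$$\Delta P=|x|^{-1}\big(S''\cos\vartheta+\omega(S'''-2S'')\sin\vartheta\big)=O_L(N^{-2}/\varrho).$$

Therefore

$$\Delta\nabla^\perp\psi^+-\nabla p^+=(2\Delta P,0)+\nabla^\perp(x_2\Delta P)=O_L(N^{-2}/\varrho).$$

Since $\int_{|x|<1}\varrho^{-2}\,dx\le CN$, we obtain (ii). Property (i) and tameness can be read off from the formulas.

*For the jumps*, we first evaluate the outer formulas on the positive axis:

$$\psi^+=\partial_{11}\psi^+=0,\quad\partial_2\psi^+=v,\quad\partial_{12}\psi^+=v_x,\quad\partial_{22}\psi^+=-\pi S',\quad p^+=-2v_x.$$

Both $\nabla^3\psi^+$ and $\nabla p^+$ are $O_L(N^{-1}/\varrho)$. Taylor expansion up to the height $h$ gives $[\psi]=O_L(N^{-3}\varrho^2)$ and $[\partial_2\psi]=O_L(N^{-2}\varrho)$. Up to errors $O_L(N^{-2})$, the stresses on the interface are

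$$\mathbb T^+=\begin{pmatrix}(3+\iota)v_x&-\pi S'\\-\iota\pi S'&(1-\iota)v_x\end{pmatrix},\qquad\mathbb T^-=\begin{pmatrix}(3+\iota+2\mu)v_x&0\\0&(1-\iota)v_x\end{pmatrix}.$$

With $\nu=(-h_x,1)$ and $h_x=\theta-\theta'$, we find

$$[\mathbb T\nu]=\big(\pi(S'-\kappa\theta S),\,0\big)+O_L(N^{-2}).$$

This proves (iii). □

### 4.3. Estimates for the Neck

Near the origin the film is so thin that it follows a prescribed flow at almost no extra cost. The tips require an exact solution.

**Lemma 4.3.** *Let $a>0$, $F=X_2^2+4aX_1-4a^2$ and $j\in\mathbb R$. Let $\mathbb J$ be a constant matrix with $\mathbb J\mathbf e_2=0$. On $\{F\ge0\}$ there is a pair $(\phi,\pi_0)$, with viscosity one and zero force, such that*

$$\phi=0,\qquad\nabla\phi=\tfrac j2\nabla F,\qquad\mathbb T\mathbf n=\mathbb J\mathbf n\qquad\text{on }\{F=0\}.$$

*It has the form $(a^2\phi_1(X/a),\pi_1(X/a))$, where $(\phi_1,\pi_1)$ is independent of $a$, is linear in $(j,\mathbb J)$, and satisfies*

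$$|\nabla^l\phi_1|+|X|^2|\nabla^l\pi_1|\le C(|j|+|\mathbb J|)\,|X|^{3/2-l}. \tag{4.4}$$

*Proof.* By scaling, take $a=1$. With $z=X_1+iX_2$, the region is $\operatorname{Re}\sqrt z\ge1$. On its boundary,

$$X_2=-2i(\sqrt z-1),\qquad\bar z=z-4\sqrt z+4. \tag{4.5}$$

We use the Goursat representation. For holomorphic $\Phi,\Psi$, the complex velocity and the pressure

$$y=\Phi-z\overline{\Phi'}-\overline\Psi,\qquad p=-4\operatorname{Re}\Phi'$$

solve the homogeneous Stokes equations. Along a curve with $\mathbf n\,ds=-i\,dz$, one has $\nabla\mathbf y^\top\mathbf n\,ds=i\,dy$ and $(\nabla\mathbf y-pI)\mathbf n\,ds=i\,dy-4i\,d\Phi$. Thus

$$\mathbb T\mathbf n\,ds=i\,d\big((1+\iota)y-4\Phi\big).$$

The prescribed velocity is $U=j(X_2-2i)$. Since $\mathbb J\mathbf e_2=0$, the prescribed traction is $\mathbb J\mathbf n\,ds=i\,dU_1$ with $U_1=-i(\mathbb J_{11}+i\mathbb J_{21})X_2$. It therefore suffices that

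$$4\Phi=(1+\iota)U-U_1,\qquad\Psi=\overline\Phi-\bar z\,\Phi'-\overline U$$

on the parabola. By (4.5), these equations are solved by a linear combination $\Phi$ of $1,z^{1/2}$ and a linear combination $\Psi$ of $z^{-1/2},1,z^{1/2}$.

The region is simply connected and $U$ is tangent to its boundary. So there is a stream function which vanishes there. The growth of $\Phi$ and $\Psi$ gives (4.4); for $l=0$ one integrates along rays. □

**Lemma 4.4.** *In the disc $|x|<e^{-2N/3}$, let the film $A(c,q)$ be carried by a smooth stream function $\psi^0$. Assume the following.*

*(a) $c=O_N(\varrho)$, $q=O_N(\delta^2\varrho^2)$ and $\psi^0=O_N(\varrho^2)$.*

*(b) $c=0$ for $|x_1|\ge e^{-3N/4}$, and $\psi^0=S_0x_1x_2$ for $|x|\ge e^{-3N/4}$, where $S_0\in\{0,1\}$.*

*(c) Either $q>0$ and $\sqrt q=O_N(\delta\varrho)$, or the film has two tips with these properties:*

- *$\{q>0\}=\{|x_1|>b(t)\}$, where $b\ge w/3$ and $b=O_N(w)$;*
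- *$\sqrt q=O_N(\delta\varrho)$ for $|x_1|\ge b+w/N$;*
- *for $|x_1\mp b|\le w/N$, the functions $c,q$ are affine in $x_1$, with $q_x\ne0$ and $\partial_t\log|q_x|=O_N(1)$;*
- *within distance $w/N$ of each tip $(\pm b,c(\pm b))$, the function $\psi^0$ is a polynomial in $x$ of degree at most two.*

*Then there is a tame pair which carries the film and equals (4.2) for $|x|\ge2e^{-3N/4}$. Its jumps vanish near the tips and have size $(N,\delta)$, and*

$$\|\mathbf f\|\le C\|\nabla^3\psi^0\|+CN^C\delta^{1/2}.$$

*Proof.* Let $F=(x_2-c)^2-q$, $\nu_0=(-c_x,1)$ and $\mathbf y^0=\nabla^\perp\psi^0$. Define functions $j,\varpi=O_N(1)$ of $(t,x_1)$ by

$$Mj|\nu_0|^2\nu_0^\perp-\varpi\nu_0=-(M-1)\big(\nabla\mathbf y^0+\iota(\nabla\mathbf y^0)^\top\big)\big|_{x_2=c}\,\nu_0. \tag{4.6}$$

Take the pair $(\psi^0+\frac12jF,\,-2S_0+\varpi)$ in the film and $(\psi^0,-2S_0)$ outside. It carries the film, because $F=0$ on the interface. For $|x_1|\ge e^{-3N/4}$, (b) and (4.6) give $j=0$ and $\varpi=-\mu S_0$, in agreement with (4.2).

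In the film the force is bounded by $CN^C/\varrho$, and the vertical sections have length at most $CN^C\delta\varrho$. So the film contributes at most $CN^C\delta^{1/2}$ to $\|\mathbf f\|$. Outside, the force is $-\Delta\mathbf y^0$.

Consider a part of the interface on which $\sqrt q=O_N(\delta\varrho)$. There

$$[\psi]=0,\quad[\partial_2\psi]=\pm j\sqrt q,\quad\nu=\nu_0+O_N(\delta),\quad\nabla^2(\tfrac12jF)=j\,\nu_0\otimes\nu_0+O_N(\delta).$$

By (2.3) and (4.6), the jumps on this part have size $(N,\delta)$. This finishes the proof if $q>0$.

Near a tip, $j,\varpi,\nu_0$ depend only on $t$, and $\nabla^2F=2\nu_0\otimes\nu_0$ exactly. The difference $\mathbb J$ of the two stresses is then constant in space, and $\mathbb J\nu_0=0$ by (4.6). After a rotation and a translation,

$$F=|\nu_0|^2(X_2^2+4aX_1-4a^2),\qquad a=\frac{|q_x|}{4|\nu_0|^3}=O_N(\delta^2w).$$

Here $\mathbf e_2$ is parallel to $\nu_0$, the point $X=0$ differs from the tip by $O_N(\delta^2w)$, and $\partial_t\log a=O_N(1)$.

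Apply Lemma 4.3 with the data $j|\nu_0|^2$ and $\mathbb J$. Multiply the resulting pair by $\zeta(N|x-\mathrm{tip}|/w)$ and add it outside the film. Within distance $w/(2N)$ of the tip, all jumps now vanish and no force has been added.

At distances between $w/(2N)$ and $w/N$, estimate (4.4) and the scaling form give $\phi=O_N(\delta\varrho^2)$ and $\pi_0=O_N(\delta)$. The added force thus has norm at most $CN^C\delta$. Interface points at distance at least $w/(2N)$ from the tips satisfy $|x_1|-b\ge N^{-C}w$. By (c), $\sqrt q=O_N(\delta\varrho)$ at all these points. Hence the remaining jumps have size $(N,\delta)$.

It remains to check tameness close to the tip. Outside the parabola $|X|\ge a$, so (4.4) bounds $\nabla^2\phi$ and $\pi_0$ by $CN^C$, and $\nabla\phi$ by $CN^Cw$. At a fixed point $x$ we have $|X_t|\le CN^Cw$. Differentiating the scaling form and using $\partial_t\log a=O_N(1)$, we obtain $|\partial_t\nabla\phi|\le CN^Cw$. □

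### 4.4. Proof of Theorem 3.3

Fix either type of film. We start from $A_w$ with $w=e^{-N}$, where $N$ is large and $e^{-N/16}<R$.

**Step 1. Building the wedge.** Let $B$ be the multiple of $\exp\big(-1/((s-\frac14)(\frac12-s))\big)$ on $(\frac14,\frac12)$ with integral one, extended by zero. Define

$$\gamma(k)=\frac{10L}{N}B\Big(\frac kN\Big),\qquad\sigma(k)=\exp\Big(-\int_k^\infty\gamma\Big),\qquad e^{\ell_0}=e^{\ell_*}+\frac\gamma\kappa. \tag{4.7}$$

The division by $\kappa$ is the place where the viscosity contrast is indispensable. We have $\sigma'=\gamma\sigma$. Moreover $\sigma=1$ for $k\ge N/2$, and $\sigma=N^{-10}$ for $k\le N/4$.

The bump satisfies $|B^{(l)}|\le CB(1+|\log B|)^{2l}$. Distinguishing the cases $B\ge e^{-3L^2}$ and $B<e^{-3L^2}$, we get

$$|\gamma^{(l)}|\le CL^{4l}N^{-l}(\gamma+e^{-2L^2}).$$

On $[N/16,N]$ we have $e^{\ell_*}\ge e^{-L^2}$, and therefore $|\partial_k^le^{\ell_0}|\le CL^{4l}N^{-l}e^{\ell_0}$. Thus $\ell_0$ satisfies the $\mathcal S^0$ bounds on this interval, and $e^{\ell_0}\le CL/N$.

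Lemma 4.2 applies to $\ell=(1-t)\ell_*+t\ell_0$, $0\le t\le1$, with $S_0=0$. We extend the pair by zero to the centre and apply Lemma 4.1 with size $(L,N^{-1})$. The result is a tame motion which builds the wedge and leaves the neck untouched. Its force satisfies

$$\|\mathbf f\|\le CL^CN^{-1/2}. \tag{4.8}$$

In Steps 2 to 5 the wedge is in place, and $w$ is any of the numbers $e^{-N},e^{-N-1},\dots,e^{-2N+1}$. We replace the neck of $A_w$ by that of $A_{w/e}$.

**Step 2. The horizontal shear.** Write $A_w=A(0,q^0)$, with $q^0=G_w'(|x_1|)^2$ where this is positive. For type II we extend $q^0$ across the gap as $w^2e^{2\ell_*(-\log w)}$ times a fixed smooth even negative function of $\xi=x_1/w$. This function is chosen equal to $\frac94(|\xi|-1)$ for $\frac12\le|\xi|<1$. Then $q^0$ is smooth, and affine near the tips.

For $x\ge0$ (type I) or $x\ge w$ (type II), define the continuous increasing map $Y$ by

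$$G_{w/e}(Y(x))=G_w(x).$$

Then $Y(x)=x$ for $x\ge3w$. The equation can be written as

$$e^{-2}Z(eY/w)\,m_1(Y/w)=Z(x/w)\,m_0(x/w).$$

The factors $m_0,m_1$ tend to $1$ in $C^\infty([0,3])$ as $N\to\infty$. They are constant on $[0,2]$ and $[0,2/e]$, respectively.

Hence $Y$ is affine on an interval of length $w/C$ at the left end of its domain. Its slope there is close to $e$ for type I and to $e^{1/3}$ for type II. Elsewhere the inverse function theorem applies uniformly. We extend $Y$ to an odd diffeomorphism of $\mathbb R$, affine within distance $w/C$ of $\pm w$ for type II, such that

$$Y_x\ge C^{-1},\qquad|\partial_x^l(Y-x)|\le Cw^{1-l}.$$

For $0\le t\le1$ put $X(t,x)=x+t(Y(x)-x)$, and define

$$c(t,X)=N^2(Y(x)-x),\qquad q(t,X)=q^0(x)/X_x^2.$$

Denote the values at $t=0$ and $t=1$ by $(c^0,q^0)$ and $(c^1,q^1)$. The functions $c^0,c^1$ are odd and supported in $[-3w,3w]$. By the definition of $Y$, we have $A(0,q^1)=A_{w/e}$.

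With $v=N^{-2}c$ we have $c_t+vc_x=0$ and $q_t+vq_x+2v_xq=0$. For $F=(x_2-c)^2-q$ and $\mathbf y^0=N^{-2}(x_2,\frac12q_x)$, a direct calculation gives

$$F_t+\mathbf y^0\cdot\nabla F=-2v_xF.$$

Consequently the film is carried by

$$\psi^0=\frac{x_2^2-q}{2N^2}\,\zeta\Big(\frac{|x|}{C_0N^2w}\Big),$$

if $C_0$ is a large constant. Indeed, the cutoff equals one near the part of the film with $|x_1|\le4w$. On the remaining part the film is stationary, and $\psi^0$ vanishes on its boundary.

We have $\|\nabla^3\psi^0\|\le CN^{-2}+CN^C\delta^2$. The assumptions of Lemma 4.4, with $S_0=0$, follow from the bounds on $Y$ and from the fact that $Y$ and $q^0$ are affine near the tips. Lemmas 4.4 and 4.1 give a tame motion from $A(c^0,q^0)$ to $A(c^1,q^1)$ with

$$\|\mathbf f\|\le CN^{-2}. \tag{4.9}$$

**Step 3. Bending the stretched film.** Let $\Sigma_t=\operatorname{diag}(e^t,e^{-t})$ and $\Sigma=\Sigma_{2L}=\operatorname{diag}(N^2,N^{-2})$. For $i=0,1$, the film $\Sigma A(c^i,q^i)$ is obtained from $\Sigma A(0,q^i)$ by the vertical displacement

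$$\tilde c(x_1)=N^{-2}c^i(N^{-2}x_1).$$

This displacement is performed in unit time by

$$\psi^0=-\zeta\Big(\frac{|x_2|}{N^2w}\Big)\int_{-\infty}^{x_1}\tilde c.$$

Since $\tilde c$ is odd, $\psi^0$ has compact support. It has amplitude at most $CN^2w^2$ and varies on the scale $N^2w$, so $\|\nabla^3\psi^0\|\le CN^{-2}$. It is quadratic near the tips. Lemmas 4.4 and 4.1 again give a tame motion satisfying (4.9).

**Step 4. The stroke.** Let the neck be any of the films $A(0,q^i)$ and $A(c^i,q^i)$. We move it by $\Sigma_t$, $0\le t\le2L$. Lemma 4.4 applies with $\psi^0=x_1x_2$ and $S_0=1$, and now $\nabla^3\psi^0=0$.

At the same time we deform the wedge according to

$$\varphi(t,k)=\tfrac12\big(1-\zeta(4k/N)\big)\log\big(1+(e^{2t}-1)\sigma(k)\big),\qquad\ell=\ell_0(k+\varphi)-2\varphi.$$

At $t=0$ this is the wedge of Step 1. For $k\le N/8$ it does not move. For $k\ge N/2$ we have $\varphi=t$, so the film there is $\Sigma_tA_*$, in agreement with the neck.

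Since $0<\sigma\le1$, both $e^{2t}\sigma$ and $(e^{2t}-1)\sigma$ are at most $1+(e^{2t}-1)\sigma$. Together with $\sigma'=\gamma\sigma$ and $\gamma\in\mathcal S^1$, this gives $\varphi\in\mathcal S^0$. As $0\le\varphi\le2L$, it follows that $\ell\in\mathcal S^0$ and $e^\ell\in\mathcal S^1$. Differentiating $\ell$ and using (4.7), we find

$$S=\frac{\varphi_t}{1+\varphi'},\qquad S'-\varphi_t'\in\mathcal S^2,\qquad\kappa\theta S-\gamma e^{-2\varphi}\varphi_t\in\mathcal S^2.$$

For $k\ge N/4$ we have $\varphi_t=\sigma e^{2t-2\varphi}$ and $2\varphi'=\gamma(1-e^{-2\varphi})$. Hence

$$\varphi_t'=\gamma e^{-2\varphi}\varphi_t$$

holds exactly. For $k\le N/4$ we have $\gamma=0$, and $\varphi\in\mathcal S^6$ because $e^{2t}\sigma\le N^{-6}$. Thus (4.3) is satisfied everywhere.

The pairs of Lemmas 4.2 and 4.4 both equal (4.2) on the overlap $2e^{-3N/4}<|x|<e^{-2N/3}$. They therefore form a single pair. Its jumps have size $(L,N^{-2})$ along the wedge and $(N,\delta)$ along the neck. Lemma 4.1 yields a tame motion, which we call the *stroke*, with

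$$\|\mathbf f\|\le CL^CN^{-3/2}. \tag{4.10}$$

**Step 5. One cycle.** We concatenate seven motions:

$$\begin{aligned}A(0,q^0)&\to\Sigma A(0,q^0)\to\Sigma A(c^0,q^0)\to A(c^0,q^0)\to A(c^1,q^1)\\&\to\Sigma A(c^1,q^1)\to\Sigma A(0,q^1)\to A(0,q^1).\end{aligned}$$

The first, third, fifth and seventh are strokes or reversed strokes. The second and sixth come from Step 3, and the fourth comes from Step 2. The deformation of the wedge in a stroke does not depend on the neck. So the cycle returns the wedge exactly to its shape $\ell_0$, while $w$ is replaced by $w/e$.

**Step 6. Summation.** *Stage $N$* consists of building the wedge, running $N$ cycles, and removing the wedge by reversing Step 1. It leads exactly from $A_{e^{-N}}$ to $A_{e^{-2N}}$.

We reparametrize each motion by a rescaled copy of one smooth function which is constant near the ends of its interval. The two motions of Step 1 receive the duration $N^{-2/5}$ each. The other $7N$ motions receive $N^{-7/5}$ each. The stage then lasts $9N^{-2/5}$. The original durations were at most $2L$, so (4.8)–(4.10) give

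$$\|\mathbf f(t)\|\le CL^CN^{-1/10}$$

throughout the stage. All fields are supported in $|x|\le e^{-N/9}$, and the reparametrization costs only powers of $N$. By (4.1),

$$|\mathbf y|+|\mathbf y_t|\le CN^Ce^{-N/9},\qquad\|\nabla\mathbf y\|_{L^s}+\|p\|_{L^s}\le CN^Ce^{-2N/(9s)}.$$

Now run the stages $N=N_0,2N_0,4N_0,\dots$ in succession. Their total duration $t_*$ is finite, and all the quantities just estimated tend to zero as $t\to t_*$. During stage $N$ the film agrees with $A_*$ for $|x|>e^{-N/9}$. Hence $\chi_{A(t)}\to\chi_{A_*}$ in $L^1$.

The limit $A_*$ is the same for both types. We follow the evolution of type I by the time reversal of the evolution of type II. At the junction, $\chi$ is continuous in $L^1$ and $\mathbf y$ tends uniformly to zero from both sides. So neither equation acquires a term concentrated at $t_*$, and all conditions of Definition 2.1 hold. □

## 5. Optimal Control with Terminal Observation

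Let $E_0,E_1$ be configurations of equal area. We compare the exact problem with its penalized version. In both, the minimum is taken over controls $\mathbf u\in L^2(Q)$ together with weak solutions of (1.2).

**Problem 5.1.**

$$\min\|\mathbf u\|_{L^2(Q)},\quad\text{subject to (1.2) and }\chi(T)=\chi_{E_1}.$$

**Problem 5.2.** For $\alpha>0$,

$$\min J_\alpha=\tfrac12\|\chi(T)-\chi_{E_1}\|^2+\tfrac\alpha2\|\mathbf u\|^2_{L^2(Q)},\quad\text{subject to (1.2)}.$$

**Theorem 5.3.** *Problem 5.2 has a solution for every $\alpha>0$. Let $(\chi_\alpha,\mathbf y_\alpha,\mathbf u_\alpha)$ be any choice of solutions.*

*(i) If $\eta_1\ne\eta_2$, then Problem 5.1 has a solution. Every sequence $\alpha\to0^+$ has a subsequence along which $\mathbf u_\alpha$ converges strongly in $L^2(Q)$ to an optimal control for Problem 5.1. Moreover $\|\chi_\alpha(T)-\chi_{E_1}\|^2=o(\alpha)$.*

*(ii) If $\eta_1=\eta_2$ and $E_0,E_1$ are not homeomorphic, then Problem 5.1 is infeasible, and $\|\mathbf u_\alpha\|_{L^2(Q)}\to\infty$ as $\alpha\to0^+$.*

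*Proof.* We use the compactness argument of [12, Theorem 4.2]. If controls $\mathbf u^n$ are bounded in $L^2(Q)$, the energy estimate bounds $\mathbf y^n$ in $L^2(\mathbf V)\cap H^1(\mathbf V^*)$. Along a subsequence, $\mathbf u^n$ and $\nabla\mathbf y^n$ converge weakly and $\mathbf y^n$ converges strongly in $L^2(Q)$. Then $\chi^n$ converges in $C([0,T];L^1)$, and the limit is a weak solution. This gives existence for Problem 5.2, and for Problem 5.1 whenever it is feasible.

(i) Feasibility follows from Theorem 3.1. If $\mathbf u^*$ is optimal for Problem 5.1, then

$$\alpha^{-1}\|\chi_\alpha(T)-\chi_{E_1}\|^2+\|\mathbf u_\alpha\|_{L^2(Q)}^2\le\|\mathbf u^*\|^2_{L^2(Q)}.$$

Every weak limit of $\mathbf u_\alpha$ is therefore feasible for Problem 5.1, and so its norm is at least that of $\mathbf u^*$. By lower semicontinuity the norms converge, and the first term tends to zero. Convergence of the norms turns weak convergence into strong convergence.

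(ii) Infeasibility is Theorem 3.2. Take the velocity constructed in Theorem 3.1 for some pair of different viscosities. It has compact support in $Q$. Its mollifications solve the constant viscosity equation with smooth controls, and the corresponding final states converge to $\chi_{E_1}$. Hence $\min J_\alpha\to0$. If $\mathbf u_\alpha$ were bounded along a sequence $\alpha\to0^+$, compactness would produce a feasible point of Problem 5.1, a contradiction. □

**Open Issues.** We do not know whether the solution in Theorem 3.1 is the only weak solution for its control. The errors in Section 4 are powers of $1/N$ at length scales exponentially small in $N$. The construction therefore does not give controls in $L^s(\Omega)$ with $s>2$. It also leaves open exact controllability across topologies for controls confined to a subdomain, and for fluids with surface tension.

## References

[1] A. Castro, D. Córdoba, C. Fefferman, F. Gancedo, J. Gómez-Serrano, *Splash singularities for the free boundary Navier-Stokes equations*, Ann. PDE 5, 2019.

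[2] S. Court, *Feedback stabilization of a two-fluid surface tension system modeling the motion of a soap bubble at low Reynolds number: the two-dimensional case*, arXiv:2205.15092.

[3] E. Diehl, J. Haubner, M. Ulbrich, S. Ulbrich, *Differentiability results and sensitivity calculation for optimal control of incompressible two-phase Navier-Stokes equations with surface tension*, arXiv:2003.04971.

[4] R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98, pp. 511–547, 1989.

[5] T. M. Elgindi, *Finite-time singularity formation for $C^{1,\alpha}$ solutions to the incompressible Euler equations on $\mathbb R^3$*, Ann. of Math. 194, pp. 647–727, 2021.

[6] J. D. Eshelby, *The determination of the elastic field of an ellipsoidal inclusion, and related problems*, Proc. Roy. Soc. London A 241, pp. 376–396, 1957.

[7] F. Gancedo, E. García-Juárez, *Global regularity of 2D Navier-Stokes free boundary with small viscosity contrast*, Ann. Inst. H. Poincaré C 40, 2023.

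[8] O. Glass, T. Horsin, *Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches*, J. Math. Pures Appl. 93, pp. 61–90, 2010.

[9] O. Glass, T. Horsin, *Lagrangian controllability at low Reynolds number*, ESAIM Control Optim. Calc. Var. 22, pp. 1040–1053, 2016.

[10] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[11] R. B. Kellogg, *On the Poisson equation with intersecting interfaces*, Applicable Anal. 4, pp. 101–129, 1974.

[12] K. Kunisch, X. Lu, *Optimal control for multi-phase fluid Stokes problems*, RICAM-Report 2008-28.

[13] P.-L. Lions, *Mathematical Topics in Fluid Mechanics, Vol. 1: Incompressible Models*, Oxford University Press, 1996.

[14] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120, pp. 286–294, 1965.

[15] A. Nouri, F. Poupaud, Y. Demay, *An existence theorem for the multi-fluid Stokes problem*, Quart. Appl. Math. 55, pp. 421–435, 1997.

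[16] M. Paicu, P. Zhang, *Striated regularity of 2-D inhomogeneous incompressible Navier-Stokes system with variable viscosity*, Comm. Math. Phys. 376, pp. 385–439, 2020.

[17] R. Temam, *Navier-Stokes Equations*, North-Holland, 1979.

[18] E. Zuazua, *Log-Lipschitz regularity and uniqueness of the flow for a field in $(W^{n/p+1,p}_{\rm loc}(\mathbb R^n))^n$*, C. R. Math. Acad. Sci. Paris 335, pp. 17–22, 2002.
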